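\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RS}{\mathcal{R}}
\newcommand{\aU}{\alpha_{\mathrm U}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The threshold of convex recovery under weakly correlated Gaussian matrices without Kronecker structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the threshold of $\ell_1$ recovery, and of recovery by any convex penalty, for centered Gaussian $P\times N$ sensing matrices whose covariance has no product structure, with $P$ proportional to $N$. We assume that unit bilinear forms of the matrix have variance $O(1/N)$, and that the covariance of the entries is bounded below by a multiple of $1/N$ and has operator norm $o(1)$. Up to scale, this includes every covariance of bounded condition number. Recovery succeeds or fails according as an explicit min-max ratio over two positive matrices is below or above one. It follows that every such ensemble is matched by one with i.i.d.\ rows. For $\ell_1$ recovery of an input with i.i.d.\ symmetric entries, no such ensemble with independent columns beats the Donoho--Tanner curve, and the curve is attained exactly when the columns have asymptotically equal power after the rows are whitened. In particular, spatial coupling with variances bounded above and below cannot improve $\ell_1$ recovery. When zero variances are allowed, we obtain the same conclusion for stable recovery.
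\end{abstract}

\section{Introduction}

In compressed sensing, a sparse vector $x^0\in\R^N$ is to be found from the measurements $y=Fx^0\in\R^P$. We write $\alpha=P/N$ for the compression rate. The standard method is
\begin{equation}\label{eq:l1}
 \text{minimize } \|x\|_1 \quad\text{subject to}\quad Fx=y .
\end{equation}
As the model of the input for (\ref{eq:l1}), we take i.i.d.\ symmetric entries that are nonzero with probability $\rho\in(0,1)$ and independent of $F$. If $F$ has i.i.d.\ Gaussian entries and $N\to\infty$, then (\ref{eq:l1}) returns $x^0$ for $\alpha>\aU(\rho)$ and fails for $\alpha<\aU(\rho)$, where
\begin{equation}\label{eq:DT}
 \aU(\rho)=\min_{\tau\ge0}m(\tau),\qquad
 m(\tau)=\rho(1+\tau^2)+(1-\rho)\,\E(|\xi|-\tau)_+^2,\qquad \xi\sim N(0,1).
\end{equation}
This curve has been obtained by polytope geometry \cite{D,DT}, by the replica method \cite{KWT}, and by Gaussian comparison \cite{St}. It is called universal because many other matrices share it \cite{DTu}. Rigorous universality results for this and related problems include \cite{BLM,OT,DSL,WZF,Proj}.

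Takeda and Kabashima \cite{TK10,TK} related universality to rotational symmetry. They broke the symmetry with the Kronecker model
\begin{equation}\label{eq:kron}
 F=\sqrt{R_{\mathrm r}}\;\Xi\,\sqrt{R_{\mathrm t}}/\sqrt N ,
\end{equation}
where $\Xi$, here and below, has i.i.d.\ $N(0,1)$ entries. Their replica analysis shows that $R_{\mathrm r}$ drops out, while a pairwise correlation in $R_{\mathrm t}$ moves the threshold. They also raised the question of how geometry should treat such a biased projection. For (\ref{eq:kron}) the answer is now known. The substitution $x\mapsto\sqrt{R_{\mathrm t}}\,x$ restores the symmetry, and the threshold is the statistical dimension of the transformed descent cone \cite{ALMT}.

For a general Gaussian matrix no substitution restores the symmetry. This is already the case for independent entries with unequal variances. Such matrices are used in spatial coupling, which greatly improves message passing \cite{KMSSZ,DJM}, although experiments have shown no comparable gain for (\ref{eq:l1}) \cite{KP}. Gordon's comparison method \cite{G,TOH} has been extended to independent groups of rows \cite{ABGVH} and to covariances that are short sums of Kronecker products \cite{MHA}. Message passing and ridge regression have been analyzed under general variance profiles \cite{BHX}. We know of no threshold formula that does without structure of these kinds.

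In this article we prove such a formula for every convex penalty. We assume only two variance bounds and a weak dependence condition, stated in Section~\ref{sec:main}. Within this class, the irrelevance of $R_{\mathrm r}$ becomes a general principle: dependence or inhomogeneity among the rows gains nothing over the best matrix with i.i.d.\ rows. For independent columns we also obtain a necessary and sufficient condition for the universal threshold.

The proof uses the adaptive interpolation of Barbier and Macris \cite{BM}, which was developed for Bayesian inference. We adapt the full covariance matrix of an auxiliary noise, so that the susceptibility never has to concentrate. Brouwer's theorem then takes the place of a comparison inequality for $F$. Our variance conditions are borrowed from the spectral theory of correlated random matrices \cite{AEK,BBvH}, where Lehner's formula \cite{L} is an earlier variational principle over positive matrices.

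The article is organized as follows. Section~\ref{sec:main} describes the model and the main result. Section~\ref{sec:free} computes the free energy of regularized least squares, and Section~\ref{sec:thr} derives the threshold from it. Section~\ref{sec:l1} treats universal and non-universal thresholds of (\ref{eq:l1}). Section~\ref{sec:sum} discusses the limits of the results.

\section{Overview of the model and the main result}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The vectors $g\in\R^N$ and $h\in\R^P$ are standard Gaussian and independent of everything else.

Let $F$ be a centered Gaussian $P\times N$ matrix, and let $\Sigma$ be the covariance matrix of its $PN$ entries. We fix $K\ge1$ and assume $N/K\le P\le N$. The two variance conditions are
\begin{align}
 \E(u^TFx)^2&\le K|u|^2|x|^2/N\quad\text{for all }u,x, \tag{U}\\
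 \Sigma&\succeq I/(KN). \tag{L}
\end{align}
Dependence among the entries is measured by
\[
 v=\|\Sigma\|^{1/2},
\]
and we need $v$ to be small. For comparison, (U) alone implies $v^2\le K$, while i.i.d.\ entries of variance $1/N$ have $v^2=1/N$. If the spectrum of $N\Sigma$ lies in $[1/K,K]$, then (U) and (L) hold and $v^2\le K/N$.

The ensemble enters the answer only through the map $\Phi$ and its adjoint,
\[
 \Phi(B)=\E\,F^TBF,\qquad \Phi^*(X)=\E\,FXF^T .
\]
Conditions (L) and (U) give, respectively, the two sides of
\begin{equation}\label{eq:flat}
 \frac{\Tr B}{KN}\,I\preceq\Phi(B)\preceq\frac{K\Tr B}{N}\,I\qquad(B\succeq0).
\end{equation}

The descent cone $\D$ of a convex penalty at $x^0$ consists of the directions in which the penalty does not initially increase. The input is the unique minimizer of the penalty under $Fx=y$ exactly when $\D\cap\ker F=\{0\}$. We call this event \emph{success}. For a convex cone $\D$ and matrices $A\succeq0$, $Q\succ0$, put
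\[
 \psi(A,Q)=\E\sup_{x\in\D}\big\{2\langle A^{1/2}g,x\rangle-x^TQx\big\},
 \qquad \Psi(B,T)=\psi\big(\Phi(B),\Phi(T)\big).
\]
The statistical dimension of \cite{ALMT} is $\delta(\D)=\psi(I,I)\le N$, and $\psi(R,R)=\delta(R^{1/2}\D)$. The function $\psi$ is increasing in $A$ by Jensen's inequality and decreasing in $Q$. It satisfies $\psi(aA,qQ)=(a/q)\psi(A,Q)$ for scalars $a,q>0$. Hence (\ref{eq:flat}) gives
\begin{equation}\label{eq:crude}
 K^{-2}\,\frac{\Tr B}{\Tr T}\,\delta(\D)\le\Psi(B,T)\le K^2\,\frac{\Tr B}{\Tr T}\,\delta(\D).
\end{equation}
With $B$ and $T$ ranging over symmetric $P\times P$ matrices, we define
\begin{equation}\label{eq:Lambda}
 \Lambda=\inf_{B\succeq0,\,B\ne0}\Lambda(B),\qquad
 \Lambda(B)=\sup_{T\succ0}\frac{\Psi(B,T)}{\Tr(BT^{-1})}.
\end{equation}
The ratio does not change when $B$ or $T$ is multiplied by a positive scalar. Our main result is the following.

\begin{theorem}\label{thm:main}
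For every $K\ge1$ and $\gamma\in(0,1)$ there are $v_0,c>0$ with the following property. Let $F$ satisfy {\rm(U)}, {\rm(L)}, $N/K\le P\le N$ and $v\le v_0$. Let $\D\subset\R^N$ be a convex cone that is not a linear subspace.
\begin{enumerate}
\item[(i)] If $\Lambda\le1-\gamma$, then with probability at least $1-e^{-cN}$ we have $|Fx|\ge c|x|$ for all $x\in\D$. In particular, recovery succeeds.
\item[(ii)] If $\Lambda\ge1+\gamma$, then with probability at least $1-e^{-cN}$ we have $F\D=\R^P$, and recovery fails.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:width} below shows that the undecided range $\Lambda=1+o(1)$ corresponds to only $o(N)$ measurements.

Multiplying $F$ on the left by a fixed invertible matrix changes neither $\ker F$ nor $\Lambda$. In the model (\ref{eq:kron}) we may therefore take $R_{\mathrm r}=I$, and then $\Psi(B,T)=\delta(R_{\mathrm t}^{1/2}\D)\Tr B/\Tr T$. We have $\inf_T\Tr T\cdot\Tr(BT^{-1})=(\Tr\sqrt B)^2\le P\Tr B$, with equality at $B=I$. This gives $\Lambda=\delta(R_{\mathrm t}^{1/2}\D)/P$, the known answer.

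In general we may use $T=B$ or $T=\sqrt B$ in (\ref{eq:Lambda}), with denominators at most $P$ and $\Tr\sqrt B$. For singular $B$, add $tI$ to $T$ and let $t\to0$. The choice $T=B$ gives the next statement.

\begin{corollary}\label{cor:dom}
Under {\rm(U)} and {\rm(L)}, we have $P\Lambda\ge\inf_{B}\delta\big(\Phi(B)^{1/2}\D\big)$.
\end{corollary}

Suppose, then, that a sequence of these ensembles with $v\to0$ succeeds with probability bounded away from zero. For a suitable $B$, which may depend on $\D$, the model (\ref{eq:kron}) with $R_{\mathrm t}=\Phi(B)$ succeeds with $(1+o(1))P$ rows.

\section{Free energy by Gaussian interpolation}\label{sec:free}

This section does not use (L). Fix $\lambda,\eta>0$ and $a,\sigma\ge0$. Let $f:\R^N\to\R\cup\{+\infty\}$ be proper and lower semicontinuous, with $f(x)-\lambda|x|^2$ convex. Assume that its minimizer $x_f$ satisfies $|x_f|^2\le KN$. We study
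\begin{equation}\label{eq:V}
 V=\max_x\big\{2a\langle g,x\rangle-f(x)-|Fx+\sigma h|^2/\eta\big\}.
\end{equation}
For $B\succeq0$ and $W\succeq\eta I$, define
\begin{align*}
 \psi_f(A,Q)&=\E\max_x\big\{2\langle A^{1/2}g,x\rangle-x^TQx-f(x)\big\},\\
 \RS(B,W)&=\psi_f\big(a^2I+\Phi(B),\Phi(W^{-1})\big)-\Tr B(W-\eta I)-\sigma^2\Tr W^{-1}.
\end{align*}
In this section, $C$ denotes constants that depend only on $K,\lambda,\eta$ and upper bounds for $a,\sigma$.

\begin{theorem}\label{thm:free}
Under {\rm(U)}, we have $\operatorname{Var}V\le CN$ and
\[
 \Big|\E V-\inf_{B\succeq0}\ \sup_{W\succeq\eta I}\RS(B,W)\Big|\le CvN .
\]
\end{theorem}

The maximum in $\psi_f$ is a convex function of the field $A^{1/2}g$, and its gradient is $(2/\lambda)$-Lipschitz. Adding an independent Gaussian to the field shows that
\begin{equation}\label{eq:mono}
 0\le\psi_f(A+A',Q)-\psi_f(A,Q)\le\Tr A'/\lambda\qquad(A,A',Q\succeq0).
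\end{equation}
In particular, $\RS$ is Lipschitz in $(a^2,\sigma^2)$, uniformly in $B$ and $W$. By continuity we may assume $a,\sigma>0$. The main step is an approximate identity that holds for every $W$.

\begin{lemma}\label{lem:sum}
There is a continuous map $W\mapsto B(W)\succeq0$, defined for $W\succeq\eta I$, such that $\Tr B(W)\le CN$ and $|\E V-\RS(B(W),W)|\le CvN$.
\end{lemma}

\begin{proof}
\emph{The interpolating problem.} By diagonalizing $\Sigma$, write $F=\sum_k\xi_kE_k$. Here the $\xi_k$ are i.i.d.\ standard Gaussians, the $E_k$ are orthogonal in the Frobenius inner product, and $\|E_k\|_F\le v$. Put $Q=\Phi(W^{-1})$ and $D=W-\eta I$, so that $\|Q\|\le K/\eta$. For $t\in[0,1]$ and a field $z=(z_x,z_u)\in\R^{N+P}$, let
\[
 H=\max_x\min_u\big\{2\langle z_x,x\rangle+2\langle z_u,u\rangle-f(x)-2\sqrt t\,u^TFx+\eta|u|^2+(1-t)(u^TDu-x^TQx)\big\}.
\]
The unique saddle point $\zeta=(x,u)$ is determined by
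\begin{equation}\label{eq:saddle}
 z_x\in\tfrac12\partial f(x)+(1-t)Qx+\sqrt t\,F^Tu,\qquad
 -z_u=(\eta I+(1-t)D)u-\sqrt t\,Fx .
\end{equation}
The right sides form a $\mu$-strongly monotone operator of $(x,u)$, where $\mu=\min(\lambda,\eta)$. So $\zeta$ is $\mu^{-1}$-Lipschitz in $z$, locally Lipschitz in $F$, and continuous in $(t,W)$. The susceptibility $\chi=\partial\zeta/\partial z$ exists for almost every $z$, and $\|\chi\|\le1/\mu$. Also $\nabla_zH=2\zeta$.

Define
\[
 \hat E_k=\begin{pmatrix}0&E_k^T\\E_k&0\end{pmatrix},\qquad
 \Gamma=\sum_k\hat E_k\zeta\zeta^T\hat E_k .
\]
In (\ref{eq:saddle}), replacing $F$ by $F+rE_k$ has the same effect as replacing $z$ by $z-r\sqrt t\,\hat E_k\zeta$. Hence, wherever $\chi$ exists,
\begin{equation}\label{eq:resp}
 \partial\zeta/\partial\xi_k=-\sqrt t\,\chi\hat E_k\zeta .
\end{equation}
For a unit vector $\omega=(\omega_x,\omega_u)$, condition (U) gives $(\omega^T\Gamma\omega)^{1/2}\le\sqrt{K/N}\,(|\omega_x||u|+|\omega_u||x|)$. Therefore
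\begin{equation}\label{eq:Gam}
 \|\Gamma\|\le K|\zeta|^2/N .
\end{equation}

Let $z\sim N(0,S)$ be independent of $F$. The point $(x_f,0)$ solves (\ref{eq:saddle}) for the field $z_f=((1-t)Qx_f,\sqrt t\,Fx_f)$. Thus $|\zeta|\le|x_f|+|z-z_f|/\mu$, and
\begin{equation}\label{eq:mom}
 \E|\zeta|^4\le C(1+\|S\|)^2N^2 .
\end{equation}

\emph{The adaptive path.} We let $S=S(t)$ solve, backward in time,
\begin{equation}\label{eq:ode}
 S'(t)=-\E\Gamma,\qquad S(1)=\diag(a^2I_N,\sigma^2I_P).
\end{equation}
The right side is continuous in $(t,W,S)$. It is locally Lipschitz in $S\succ0$, uniformly in $(t,W)$, because $S$ enters only through a Gaussian density integrated against a function of quadratic growth. Along a solution we have $S(t)\succeq S(1)\succ0$. By (\ref{eq:Gam}) and (\ref{eq:mom}), we also have $\|S'\|\le C(1+\|S\|)$. So (\ref{eq:ode}) has a unique solution on $[0,1]$, it depends continuously on $W$, and $\|S(t)\|\le C$ by Gronwall's inequality. We set
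\[
 B=B(W)=\int_0^1\E uu^T\,dt,\qquad Y=\int_0^1\E xx^T\,dt .
\]
Then $B(W)$ is continuous and $\Tr B\le CN$. The diagonal blocks of $\Gamma$ are $\Phi(uu^T)$ and $\Phi^*(xx^T)$. Hence those of $S(0)$ are $a^2I+\Phi(B)$ and $\sigma^2I+\Phi^*(Y)$.

Let $\varphi(t)=\E H$ along this path. At $t=1$, minimizing over $u$ gives $\varphi(1)=\E V$. At $t=0$ the variables $x$ and $u$ separate, so the off-diagonal block of $S(0)$ plays no role, and
\[
 \varphi(0)=\psi_f(a^2I+\Phi(B),Q)-\Tr W^{-1}\big(\sigma^2I+\Phi^*(Y)\big).
\]
Gaussian integration by parts and (\ref{eq:resp}) give $\E\,u^TFx=-\sqrt t\,\E\Tr\chi\Gamma$. The derivative of $\E H$ with respect to $S$ is $\frac12\E\nabla_z^2H=\E\chi$. For $0<t<1$ we obtain
\[
 \varphi'(t)=\E\Tr\chi(\Gamma-\E\Gamma)+\E\,x^TQx-\E\,u^TDu .
\]
We integrate over $t$. Since $\Tr QY=\Tr W^{-1}\Phi^*(Y)$, the terms containing $Y$ cancel, and
\begin{equation}\label{eq:rule}
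 \E V=\RS(B,W)+\int_0^1\E\Tr\chi(\Gamma-\E\Gamma)\,dt .
\end{equation}

\emph{The remainder.} Regard $\zeta$ as a function of the standard Gaussian vector $((\xi_k),S^{-1/2}z)$. By (\ref{eq:resp}), its Jacobian has squared operator norm at most $(\|\Gamma\|+\|S\|)/\mu^2$. The orthogonality of the $E_k$ gives
\[
 \sum_j\Big\|\frac{\partial\Gamma}{\partial\zeta_j}\Big\|_F^2
 \le4\sum_{k,l}\Tr(\hat E_k\hat E_l)\langle\hat E_k\zeta,\hat E_l\zeta\rangle
 \le8v^2\Tr\Gamma .
\]
We apply the Gaussian Poincar\'e inequality to each entry of $\Gamma$. With (\ref{eq:Gam}) and (\ref{eq:mom}), it yields
\[
 \E\|\Gamma-\E\Gamma\|_F^2\le8v^2\mu^{-2}\,\E\big[(\|\Gamma\|+\|S\|)\Tr\Gamma\big]\le Cv^2N .
\]
Since $\|\chi\|_F\le\sqrt{2N}/\mu$, the integral in (\ref{eq:rule}) is at most $CvN$ in absolute value. None of the constants depends on $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The squared gradient of $V$ with respect to $(g,h,(\xi_k))$ is at most $4a^2|x|^2+4\sigma^2|u|^2+4K|u|^2|x|^2/N$. The variance bound follows from (\ref{eq:mom}) and the Poincar\'e inequality.

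Let $B\mapsto W(B)\succeq\eta I$ be any continuous map. Its composition with the map of Lemma~\ref{lem:sum} sends the compact convex set $\{B\succeq0:\Tr B\le CN\}$ into itself. By Brouwer's theorem, there is a $B$ with
\begin{equation}\label{eq:brouwer}
 |\E V-\RS(B,W(B))|\le CvN .
\end{equation}
We use this with two different maps.

For the upper bound, fix $B_0\succeq0$ and $M>0$. Let $Z=(B-B_0)_+$ be the positive part, and take $W(B)=\eta I+MZ$. Then $B\preceq B_0+Z$ and $\Tr BZ=\Tr B_0Z+\|Z\|_F^2$. Moreover $\Tr\Phi(Z)\le K\sqrt P\,\|Z\|_F$. By (\ref{eq:mono}),
\[
 \RS(B,W(B))\le\RS(B_0,W(B))+\frac{K\sqrt P}{\lambda}\|Z\|_F-M\|Z\|_F^2
 \le\sup_W\RS(B_0,W)+\frac{K^2P}{4\lambda^2M}.
\]
We insert this into (\ref{eq:brouwer}), let $M\to\infty$, and take the infimum over $B_0$.

For the lower bound, note that $x^T\Phi(W^{-1})x=\sum_k(E_kx)^TW^{-1}(E_kx)$ is jointly convex in $(x,W)$. Hence $\RS$ is concave in $W$. It is also continuous in $B$. Let $r<\inf_B\sup_W\RS$. Each $B$ has a neighborhood on which a single $W$ gives $\RS>r$. Combining these choices by a partition of unity, and using concavity, we obtain a continuous map with $\RS(B,W(B))>r$ for all $B$. Now (\ref{eq:brouwer}) gives $\E V\ge r-CvN$.
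\end{proof}

\section{Threshold of the deformed problem}\label{sec:thr}

Theorem~\ref{thm:free} concerns typical fields $g$ and $h$, whereas recovery concerns every vector of the cone. Condition (L) bridges this gap. For $K\epsilon^2\le\gamma/8$ we can write, in law,
\begin{equation}\label{eq:split}
 F=F_1+\epsilon\,\Xi/\sqrt N ,
\end{equation}
where $F_1$ is centered Gaussian and independent of $\Xi$. The matrix $F_1$ satisfies (U), and its parameter $v$ is no larger than that of $F$. Its map $\Phi_1$ obeys
\begin{equation}\label{eq:phi1}
 (1-\gamma/8)\,\Phi(B)\preceq\Phi_1(B)\preceq\Phi(B)\qquad(B\succeq0).
\end{equation}
To the i.i.d.\ part alone we apply Gordon's inequality \cite{G,TOH}. It states that if $x$ and $u$ range over compact sets of unit vectors and $k$ is continuous, then
\begin{equation}\label{eq:gordon}
 \E\min_x\max_u\{k(x,u)+u^T\Xi x\}\ge\E\min_x\max_u\{k(x,u)+\langle h,u\rangle+\langle g,x\rangle\}.
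\end{equation}
The same holds with $\min_u\max_x$ on both sides.

Let $\mathcal X$ be the set of unit vectors in the closure $\overline\D$, and define
\[
 s_1=\min_{x\in\mathcal X}|Fx|,\qquad s_2=\min_{|u|=1}\max_{x\in\mathcal X}u^TFx .
\]
By (U), both are $\sqrt{K/N}$-Lipschitz functions of $(\xi_k)$. If $s_2>0$, the convex cone $F\D$ lies in no half-space and so equals $\R^P$. In that case we may choose $x\in\D$ with $-x\notin\D$, and $x'\in\D$ with $Fx'=-Fx$. Then $x+x'$ is a nonzero element of $\D\cap\ker F$. By Gaussian concentration, it therefore suffices to prove $\E s_1\ge c$ in case (i) and $\E s_2\ge c$ in case (ii).

We apply Theorem~\ref{thm:free} to $F_1$ with $\sigma=1$, taking $f(x)=\lambda|x|^2$ on $\overline\D$ and $f=+\infty$ elsewhere. Then
\[
 \RS(B,W)=\psi\big(a^2I+\Phi_1(B),\ \lambda I+\Phi_1(W^{-1})\big)-\Tr B(W-\eta I)-\Tr W^{-1}.
\]
All parameters below depend only on $K$ and $\gamma$, and $v_0$ is chosen last. Since (L) implies $v^2\ge1/(KN)$, a small $v_0$ also makes $N$ large.

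\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Choose $B_0$ with $\Tr B_0=P$ and $\Lambda(B_0)\le1-3\gamma/4$. Put
\[
 \theta=\frac{\gamma}{4K^2},\qquad b=\frac{\gamma\theta}{16},\qquad B=b(B_0+\theta I),\qquad a^2=\epsilon^2=\frac{\gamma b}{8K^2},\qquad \eta=1 .
\]
By (\ref{eq:flat}), we have $\Lambda(B)\le(1+K^2\theta)\Lambda(B_0)\le1-\gamma/2$ and $a^2I\preceq(\gamma/8)\Phi(B)$. By (\ref{eq:phi1}), the first term of $\RS$ is at most
\[
 \frac{1+\gamma/8}{1-\gamma/8}\,\Psi(B,W^{-1})\le(1-\gamma/4)\Tr BW .
\]
For every $W$ and every $\lambda>0$ it follows that
\[
 \RS(B,W)\le2bP-\frac{\gamma b\theta}{4}\Tr W-\Tr W^{-1}\le\big(2b-\sqrt{\gamma b\theta}\big)P\le-c_1N,\qquad c_1=\frac{\gamma\theta}{8K}.
\]
Take $\lambda=c_1\epsilon^2/4$. By Theorem~\ref{thm:free}, with probability $1-O(1/N)$ we have $V\le-c_1N/2$ and $|g|\le2\sqrt N$.

On this event, let $x\in\mathcal X$, $p=\langle g,x\rangle$ and $r=|(\sqrt N/\epsilon)F_1x+h|$. Testing (\ref{eq:V}) with $(\sqrt N/\epsilon)x$ gives
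\[
 r^2\ge2\sqrt N\,p+c_1N/4 .
\]
If $p\ge0$, then $r^2\ge p^2+c_1N/4$ because $p\le2\sqrt N$. If $p<0$, then $r^2+2\sqrt N|p|\ge c_1N/4$. In both cases $r-p\ge c_2\sqrt N$, for a constant $c_2>0$.

Off the event we use $r-p\ge-|g|$, which contributes $O(1)$ in expectation. We now apply (\ref{eq:gordon}) conditionally on $F_1$, with $g$ replaced by $-g$, and obtain
\[
 (\sqrt N/\epsilon)\,\E s_1\ge\E\min_{x\in\mathcal X}(r-p)\ge c_2\sqrt N/2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
By (\ref{eq:crude}) and $\Tr T\cdot\Tr T^{-1}\ge P^2$, we have $1\le\Lambda(I)\le K^2\delta(\D)/P$. Thus $\delta(\D)\ge N/K^3$.

Take $\lambda=1$ and $M=8K/\gamma$. Given $B\ne0$, choose $T$ with $\Tr T=MN$ and $\Psi(B,T)\ge(1+\gamma/2)\Tr BT^{-1}$. Set $W=T^{-1}+\eta I$, so that $W^{-1}\preceq T$. By (\ref{eq:flat}) and (\ref{eq:phi1}),
\[
 I+\Phi_1(W^{-1})\preceq\Big(1+\frac\gamma8\Big)\Phi(T)\preceq2KMI,\qquad
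 a^2I+\Phi_1(B)\succeq\Big(1-\frac\gamma8+\frac{a^2}{\|\Phi(B)\|}\Big)\Phi(B).
\]
We also have $\Phi(B)/\|\Phi(B)\|\succeq K^{-2}I$ and $(1-\gamma/8)(1+\gamma/2)\ge1+\gamma/8$. By homogeneity, the first term of $\RS$ is therefore at least $\Tr BT^{-1}+a^2\delta(\D)/(2K^3M)$. Hence
\[
 \sup_W\RS(B,W)\ge\frac{a^2N}{2K^6M}-MN\ge3N
\]
for a sufficiently large $a$, which does not depend on $\eta$ or $\epsilon$. For $B=0$ the same bound holds with any $T$ of trace $MN$. We now fix
\[
 \epsilon=\min\big\{1/(4a),\sqrt{\gamma/(8K)}\big\},\qquad \sqrt\eta=\epsilon/(4a^2).
\]

Apply Theorem~\ref{thm:free} with $h$ and with $-h$. With probability $1-O(1/N)$, we have $|g|\le2\sqrt N$ and there are $x_{1},x_{-1}\in\overline\D$ such that
\[
 2a\langle g,x_t\rangle\ge2N+|x_t|^2+|F_1x_t+th|^2/\eta\qquad(t=\pm1).
\]
By convexity this holds for all $t\in[-1,1]$, where $x_t=\frac{1+t}2x_1+\frac{1-t}2x_{-1}$. Consequently
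\[
 \langle g,x_t\rangle\ge N/a,\qquad|x_t|\le4a\sqrt N,\qquad|F_1x_t+th|\le2a\sqrt{\eta N}.
\]
Since $4a\epsilon\le1$, there is a $t\in[0,1]$ with $t=\epsilon|x_t|/\sqrt N$. For this $t$, the vector $x=x_t/|x_t|\in\mathcal X$ satisfies, for every unit $u$,
\[
 u^TF_1x+\frac{\epsilon}{\sqrt N}\big(\langle h,u\rangle+\langle g,x\rangle\big)
 \ge\frac{\epsilon\sqrt N/a-2a\sqrt{\eta N}}{|x_t|}\ge\frac{\epsilon}{8a^2}.
\]
Off the event we use one fixed $x\in\mathcal X$. Since $\E|F_1x|^2\le K$, this contributes $O(N^{-1/2})$ in expectation. The second form of (\ref{eq:gordon}) gives $\E s_2\ge\epsilon/(16a^2)$.
\end{proof}

The experiment in \cite{TK} starts from a square matrix and removes rows until recovery fails. The formula (\ref{eq:Lambda}) predicts the outcome of that procedure for all our ensembles.

\begin{corollary}\label{cor:width}
Let $F$ be $N\times N$ and satisfy {\rm(U)} and {\rm(L)} with fixed $K$. Suppose that $v\to0$, and let $\D$ be as in Theorem~\ref{thm:main}. Let $P_c$ be the least $P$ for which the first $P$ rows succeed. Let $P_*$ be the least $P$ for which their ratio $\Lambda_P$ is at most one, with $P_*=N$ if there is none. Then $(P_c-P_*)/N\to0$ in probability.
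\end{corollary}

\begin{proof}
It suffices to show that
\begin{equation}\label{eq:step}
 \Lambda_{P+\theta N}\le\max\big\{1/2,\ (1-\theta/(6K^6))\Lambda_P\big\}.
\end{equation}
Indeed, (\ref{eq:step}) keeps $\Lambda$ away from one, on the proper side, at $P_*+\theta N$ and at $P_*-1-\theta N$. Theorem~\ref{thm:main} applies, with a larger $K$, whenever these numbers lie in $[\theta N,N]$, and $\theta>0$ is arbitrary.

Let $B_1\succeq0$ be $P\times P$ with trace $N$. Put $B=B_1\oplus bI$ with $b=1/(4K^8)$. Given $T\succ0$ with the same block sizes, let $T_1=((T^{-1})_{11})^{-1}$. Normalize $\Tr T_1=N$, and write $\Tr T_{22}=\theta Nt$. The matrix $T-(T_1\oplus0)$ is positive semidefinite, with trace at least $\theta Nt$. With $d=\Tr B_1T_1^{-1}$, we obtain from (\ref{eq:flat}) and $(T^{-1})_{22}\succeq T_{22}^{-1}$ that
\[
 \Psi(B,T)\le\frac{1+K^2\theta b}{1+\theta t/K^2}\,\Psi_P(B_1,T_1),\qquad \Tr BT^{-1}\ge d+\theta Nb/t ,
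\]
where $\Psi_P$ refers to the first $P$ rows. If $d\ge4K^2N$, the ratio is at most $1/2$ by (\ref{eq:crude}). Otherwise it is at most $\Lambda_P(B_1)$ times
\[
 \frac{1+K^2\theta b}{(1+\theta t/K^2)(1+\theta b/(4K^2t))}\le\frac{1+\theta/(4K^6)}{1+\theta/(2K^6)}\le1-\frac{\theta}{6K^6}.
\]
Taking the infimum over $B_1$ proves (\ref{eq:step}).
\end{proof}

\section{Universal and non-universal thresholds of $\ell_1$ recovery}\label{sec:l1}

We return to (\ref{eq:l1}) and the random input of the Introduction. Fix $K$ and $\rho$. Consider a sequence of ensembles with (U), (L), $v\to0$ and $P/N\to\alpha>0$. The ratio $\Lambda$ now depends on $s=\operatorname{sign}x^0$, and limits and $o(\cdot)$ terms are meant in probability over $s$.

We whiten the rows by replacing $F$ with $\Phi^*(I)^{-1/2}F$. This leaves the problem unchanged, preserves independence of the columns, and at most squares $K$. We may thus assume $\Phi^*(I)=I$, and we measure the remaining anisotropy by
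\[
 \Delta_N=\|\E F^TF-\alpha I\|_F^2/N .
\]

\begin{theorem}\label{thm:l1}
Under these assumptions the following hold.
\begin{enumerate}
\item[(a)] If $\Delta_N\to0$, then $\Lambda\to\aU(\rho)/\alpha$. The threshold is the universal one.
\item[(b)] If the columns of $F$ are independent, then $\alpha\Lambda\ge\aU(\rho)+c\Delta_N^2-o(1)$, where $c=c(K,\rho)>0$.
\end{enumerate}
Thus, for independent columns, recovery fails whenever $\alpha<\aU(\rho)$, and $\Lambda\to\aU(\rho)/\alpha$ if and only if $\Delta_N\to0$.
\end{theorem}

Part (a) is close in spirit to the universality results \cite{DSL,WZF,Proj}. Part (b) supplies a converse.

\subsection{Reduction to one-dimensional integrals}

Let $I_i=\{s_i\}$ if $s_i\ne0$, and $I_i=[-1,1]$ otherwise. For $s\ne0$, the cone $\D$ is not a subspace, and its polar $\D^\circ$ is generated by $\prod_iI_i$. By duality,
\begin{equation}\label{eq:dual}
 \psi(A,Q)=\E\min_{q\in\D^\circ}(A^{1/2}g-q)^TQ^{-1}(A^{1/2}g-q).
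\end{equation}
If $A$ and $Q$ are diagonal with entries $A_i,Q_i\in[1/K,K]$, this equals $\E\min_{\theta\ge0}Z(\theta)$, where
\[
 Z(\theta)=\sum_i\frac{A_i}{Q_i}\dist^2\big(g_i,\ \theta A_i^{-1/2}I_i\big).
\]
When $|s|^2\ge\rho N/2$ and $|g|\le2\sqrt N$, the minimizer lies in a fixed bounded interval. The function $\sqrt Z$ is $K$-Lipschitz in $g$ and $\sqrt{KN}$-Lipschitz in $\theta$. Gaussian concentration on a finite grid of values of $\theta$ then gives $\psi(A,Q)=\min_\theta\E_gZ(\theta)+o(N)$, uniformly in $A$ and $Q$. In particular,
\begin{equation}\label{eq:delta}
 \delta(\D)=\aU N+o(N).
\end{equation}

Suppose now that the columns are independent. For $\Tr B=\Tr T=N$, the matrices $A=\Phi(B)$ and $Q=\Phi(T)$ are diagonal with entries in $[1/K,K]$. We claim that, uniformly in such $B$ and $T$,
\begin{equation}\label{eq:scalar}
 \Psi(B,T)=\min_{\theta\ge0}\sum_i\frac{A_i}{Q_i}\,m\big(\theta/\sqrt{A_i}\big)+o(N).
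\end{equation}
The sum differs from $\E_gZ(\theta)$ by $\sum_i(s_i^2-\rho)k_\theta(A_i,Q_i)$, where $k_\theta$ is Lipschitz in $(\theta,A_i,Q_i)$ on the relevant bounded set. Fix $\theta$ and put $M_i=\Phi^*(e_ie_i^T)$, so that $A_i=\Tr BM_i$ and $Q_i=\Tr TM_i$. By symmetrization and the Sudakov--Fernique inequality, the expected supremum over $B,T$ of the absolute difference is
\[
 O(\sqrt N)+O(N)\cdot\E\,\lambda_{\max}\Big(\sum_ig_iM_i\Big).
\]
The bound $\E\lambda_{\max}(\sum_ig_iM_i)\le(2\|\sum_iM_i^2\|\log P)^{1/2}$ holds for all symmetric $P\times P$ matrices $M_i$ \cite{Tr}. By (U) we have $\|M_i\|\le K/N$, so the expected supremum is $O(\sqrt{N\log N})$. A finite grid in $\theta$ completes the proof of (\ref{eq:scalar}).

\begin{proof}[Proof of Theorem~\ref{thm:l1}(b)]
The function $m$ satisfies $m''\ge2\rho$ and has a minimizer $\tau>0$. Let $\Tr B=N$. Taking $T=B$ in (\ref{eq:scalar}) gives
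\begin{equation}\label{eq:nogo}
 \alpha\Lambda(B)\ge\aU+\frac\rho N\min_\theta\sum_i\big(\theta/\sqrt{A_i}-\tau\big)^2-o(1).
\end{equation}
Suppose that $\alpha\Lambda(B)\le\aU+\varepsilon$ for a fixed $\varepsilon\in(0,1)$. Since $\Delta_N$ is bounded, it suffices to show that $\Delta_N\le C\sqrt\varepsilon$, with $C=C(K,\rho)$.

Since $\Phi^*(I)=I$, we have $\sum_iA_i=\sum_iQ_i=N$. By (\ref{eq:nogo}) the $A_i$ have empirical variance at most $C\varepsilon$, so $\sum_i|A_i-1|\le C\sqrt\varepsilon N$. For every $T$ of trace $N$ we have $\sum_i1/Q_i\ge N$. Hence (\ref{eq:scalar}) gives
\[
 \Psi(B,T)\ge\aU\sum_iA_i/Q_i-o(N)\ge(\aU-C\sqrt\varepsilon)N .
\]
Take $T=N\sqrt B/\Tr\sqrt B$, for which the denominator in (\ref{eq:Lambda}) is $(\Tr\sqrt B)^2/N$. The bound on $\Lambda(B)$ then forces $(\Tr\sqrt B)^2\ge(1-C\sqrt\varepsilon)NP$. Therefore $\|\sqrt B-\sqrt{N/P}\,I\|_F^2\le C\sqrt\varepsilon N$, and by Cauchy--Schwarz $\|B-(N/P)I\|_*\le C\varepsilon^{1/4}N$. By (\ref{eq:flat}), $\|A-(N/P)\Phi(I)\|\le C\varepsilon^{1/4}$. Together with the variance bound on the $A_i$, this gives $\Delta_N\le C\sqrt\varepsilon$.
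\end{proof}

\subsection{Universality without rotational symmetry}

\begin{proof}[Proof of Theorem~\ref{thm:l1}(a)]
Define $w=w(g)$ by subtracting from each $g_i$ its nearest point in $\tau I_i$, where $\tau$ minimizes $m$. Then $g-w\in\D^\circ$. If $x$ is the projection of $g$ onto $\D$, then $g-x$ is its projection onto $\D^\circ$, so $|w-x|^2\le|w|^2-|x|^2$. By (\ref{eq:delta}),
\begin{equation}\label{eq:close}
 \E_g|w-x|^2=o(N).
\end{equation}

Put $X=\E_gww^T$ and $J=\E_g\nabla w$. Both are fixed linear combinations of $I$, $\diag(s_i^2)$ and $ss^T$. The mean of $X$ over $s$ is $\aU I$. So is the mean of $J$, because $\E w_i(g_i-w_i)=-\tau m'(\tau)/2=0$. The variables $s_i^2-\rho$ and $s_is_j$ $(i<j)$ are centered and uncorrelated. Moreover
\[
 \sum_{i,j}\|\Phi^*(e_ie_j^T)\|_F^2=\|\Sigma\|_F^2\le v^2KP .
\]
Computing second moments over $s$, we conclude that
\begin{equation}\label{eq:iso}
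 \|\Phi^*(X)-\aU I\|_F+\|\Phi^*(J)-\aU I\|_F=o(\sqrt N).
\end{equation}

\emph{Upper bound.} Take $B=I$. Let $\Tr T=N$, and put $T_\theta=T+\theta I$ for a fixed $\theta>0$. Then $\Psi(I,T)\le(1+K^2\theta)\Psi(I,T_\theta)$. In (\ref{eq:dual}) choose $q=\sqrt\alpha\,(g-w)$. Since $\Delta_N\to0$ and $\E_sX=\aU I$, the vector $\Phi(I)^{1/2}g-q$ differs from $\Phi(I)w/\sqrt\alpha$ by a vector of mean square $o(N)$.

Applying $\Phi$ blockwise to $\left(\begin{smallmatrix}T_\theta&I\\I&T_\theta^{-1}\end{smallmatrix}\right)\succeq0$ and taking a Schur complement gives $\Phi(I)\Phi(T_\theta)^{-1}\Phi(I)\preceq\Phi(T_\theta^{-1})$. Using (\ref{eq:iso}) and $\|T_\theta^{-1}\|\le1/\theta$, we get, uniformly in $T$,
\[
 \Psi(I,T_\theta)\le\alpha^{-1}\Tr T_\theta^{-1}\Phi^*(X)+o(N)\le(\aU/\alpha)\Tr T^{-1}+o(N).
\]
Since $\Tr T^{-1}\ge P^2/N$ and $\theta$ is arbitrary, $\Lambda\le\aU/\alpha+o(1)$.

\emph{Lower bound.} Let $\Tr B=N$, and take $T=\sqrt B$. With independent copies $h_k$ of $h$, realize
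\[
 G=\sum_kE_k^T\sqrt B\,h_k\sim N(0,\Phi(B)),\qquad g=\Phi(I)^{-1/2}\sum_kE_k^Th_k .
\]
Then $\E Gg^T=\Phi(\sqrt B)\Phi(I)^{-1/2}$, and $\|\Phi(\sqrt B)\|\le K$. Integration by parts, (\ref{eq:close}), (\ref{eq:iso}) and $\Delta_N\to0$ give, uniformly in $B$,
\[
 \E\langle G,x\rangle=\frac{\aU}{\sqrt\alpha}\Tr\sqrt B+o(N),\qquad
 \E\,x^T\Phi(\sqrt B)x=\aU\Tr\sqrt B+o(N).
\]
The test vector $x/\sqrt\alpha\in\D$ yields $\Psi(B,\sqrt B)\ge(\aU/\alpha)\Tr\sqrt B-o(N)$. This proves $\Lambda(B)\ge\aU/\alpha-o(1)$ when $\Tr\sqrt B\ge\theta N$. Otherwise (\ref{eq:crude}) gives $\Lambda(B)\ge\delta(\D)/(K^2\theta^2N)$, which exceeds $\aU/\alpha$ for a small fixed $\theta$.
\end{proof}

\subsection{Examples}

\emph{Blockwise model.} The rows of the non-universal model in \cite{TK} have covariance $N^{-1}\left(\begin{smallmatrix}1&r\\r&1\end{smallmatrix}\right)\otimes I_{N/2}$, with $|r|<1$. Keep the rows independent, but replace $r$ by $-r$ in half of them. Each row is as strongly correlated as before, and the ensemble is not rotation invariant. Yet $\Delta_N\to0$, so its threshold is exactly the universal one.

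\emph{Variance profiles.} Let the entries $F_{ji}$ be independent, with variances $\sigma_{ji}^2\in[1/(KN),K/N]$. Then $\Phi(B)$ depends only on the diagonal of $B$. Since $(T^{-1})_{jj}\ge1/T_{jj}$, both matrices in (\ref{eq:Lambda}) may be taken diagonal. By (\ref{eq:scalar}), whose proof did not use whitening,
\[
 \Lambda=(1+o(1))\,\inf_{b>0}\ \sup_{t>0}\ \min_{\theta\ge0}\
 \frac{\sum_i(A_i/Q_i)\,m(\theta/\sqrt{A_i})}{\sum_jb_j/t_j},\qquad
 A_i=\sum_j\sigma_{ji}^2b_j,\quad Q_i=\sum_j\sigma_{ji}^2t_j .
\]
No such profile lowers the threshold. It is universal exactly when the column sums of the profile are asymptotically equal in mean square, after the row sums are normalized to one.

\emph{Spatial coupling with zero variances.} Let the columns be independent, and assume (U) and $v\to0$ but not (L). This covers band profiles with any fixed number of blocks. If $\alpha<\aU(\rho)$, then $F+\epsilon\Xi/\sqrt N$ fails for each fixed $\epsilon>0$, by Theorems~\ref{thm:main} and~\ref{thm:l1}. Since $\|\Xi\|\le3\sqrt N$ with high probability, $\min_{x\in\mathcal X}|Fx|\to0$ in probability. Thus $\ell_1$ recovery below the universal curve cannot be stable, in the sense that no bound $|Fx|\ge c|x|$ holds on the descent cone.

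\emph{Restoring universality by weights.} For independent columns under the assumptions of Theorem~\ref{thm:l1}, consider the diagonal matrices $\Omega$ with trace $N$ and entries in $[K^{-2},K^2]$. The map $\Omega\mapsto\Phi(\Phi^*(\Omega^{-1})^{-1})$, rescaled to trace $N$, preserves this compact convex set and so has a fixed point. For that $\Omega$, the matrix $F\Omega^{-1/2}$ has $\Delta_N\to0$ after its rows are whitened. By Theorem~\ref{thm:l1}(a), minimizing $\sum_i\sqrt{\Omega_{ii}}\,|x_i|$ has exactly the universal threshold.

\section{Summary and Discussion}\label{sec:sum}

For centered Gaussian matrices with (U), (L) and $v\to0$, the threshold of convex recovery is the equation $\Lambda=1$. It depends on the $PN\times PN$ covariance only through the map $B\mapsto\E F^TBF$ on symmetric matrices. The ratio $\Lambda$ plays the role for a biased projection that $\delta(\D)/P$ plays for a uniformly random one.

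This sharpens the relation between symmetry and universality proposed in \cite{TK}. Within our class, rotational invariance is more than is needed for $\ell_1$ recovery of a random input. It is enough that $\E FF^T$ and $\E F^TF$ can be made isotropic at once by a change of basis in the measurements. For independent columns this condition is, asymptotically, also necessary. Corollary~\ref{cor:dom} shows in addition that the Kronecker ensembles are extremal: for a given cone, nothing is gained by going beyond them.

The results have definite limits. They do not cover non-Gaussian entries, subsampled Fourier matrices, or sparse matrices of bounded degree. Without (L), we have the free energy formula and the instability statement above, but no theorem on exact recovery. The estimates are asymptotic in character, because the Gronwall step makes the constants grow quickly with $K$ and $1/\gamma$. In particular, we have shown that the transition has width $o(N)$, but not that it has the width $O(\sqrt N)$ known for i.i.d.\ matrices.

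\end{document}
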